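# Quantum Zooming for Non-Normal Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating complex eigenvalues of a non-normal matrix is a basic task that phase estimation does not cover. For real spectra, $O(K/\epsilon)$ queries to a block encoding are known to suffice, where $K$ is the eigenvector condition number and $\epsilon$ is the error. General algorithms for complex spectra pay higher powers of $K$, and they need a guiding state to avoid a polynomial dependence on the dimension $N$. We close this gap by adapting the staged elimination used for quantum Lipschitz bandits. Our first algorithm returns an eigenvalue of an arbitrary matrix with backward error $\epsilon$ in $\tilde O(1/\epsilon)$ queries to the encoding and its complex conjugate. It needs no guiding state, and its cost depends on neither $N$ nor $K$. It gives forward error $\epsilon$ in $\tilde O(K/\epsilon)$ queries and extremal eigenvalues in $\tilde O(K\sqrt N/\epsilon)$ queries. Our second algorithm estimates the eigenvalue of a given approximate eigenvector in $O(K\sqrt{\log K}/\epsilon)$ queries. All of these bounds are optimal up to logarithmic factors.

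## 1 Introduction

Eigenvalues of non-normal matrices govern the stability of dynamical systems, the relaxation of open quantum systems and the mixing of irreversible Markov chains. They are harder to compute than Hermitian eigenvalues, since they spread over the plane and their eigenvectors may be almost parallel.

Low and Su (2024) obtained the rate $O(K/\epsilon)$ on a quantum computer when the spectrum is real. For complex spectra, Zhang et al. (2025) and Lin and Shang (2025) search the plane for a point $z$ at which $\sigma_{\min}(z-A)$ is small. Their costs are at least quadratic in $K$. They also require a state of overlap $\gamma$ with the relevant singular vectors, and without prior knowledge only $\gamma\approx N^{-1/2}$ is available. This leaves two questions open. Does the rate $K/\epsilon$ extend to complex spectra? Can it be reached without a guiding state, as it can for Hermitian matrices?

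We answer both positively, starting from the work of Yi, Kang, and Li (2025) on quantum Lipschitz bandits. At scale $r$, their algorithms test each surviving region to precision $r$ with $\tilde O(1/r)$ queries, discard the poor regions and refine the rest. The total cost is then governed by how much survives at each scale. The eigenvalue problem has the same structure: $z\mapsto\sigma_{\min}(z-A)$ is 1-Lipschitz, and a singular value can be tested to precision $r$ with $\tilde O(1/r)$ queries. The obstacle is that this function can have wide plateaus, so the number of survivors is uncontrolled. Our contributions are as follows.

- We propose *Two-Sided Elimination* (Q-TSE), which tests left and right singular vectors together. The weight surviving at scale $r$ is exactly proportional to $r^2$ for every matrix. This yields an eigenvalue sampler with $\tilde O(1/\epsilon)$ queries.
- We use the sampler to compute the spectral radius and spectral abscissa of any matrix with backward error $\epsilon$ in $\tilde O(\sqrt N/\epsilon)$ queries.
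- We propose *Resolvent Zooming* (Q-RZ), which extends the bound of Low and Su to complex spectra at the price of a factor $\sqrt{\log K}$.
- We prove lower bounds that match up to logarithmic factors.

Table 1 compares the bounds. The notation $\tilde O$ hides polylogarithmic factors in $K/\epsilon$ and the inverse failure probability. It hides factors of $\log N$ only when $\sqrt N$ appears.

**Table 1: Query bounds for forward error $\epsilon$.**

| Target | Reference | Spectrum | Guiding state | Queries |
|---|---|---|---|---|
| Some eigenvalue | Lin and Shang | complex | overlap $\gamma$ | $\tilde O(K^2/(\gamma\epsilon))$ |
| | Theorem 4.2 | complex | none | $\tilde O(K/\epsilon)$ |
| Eigenvalue nearest a line | Zhang et al. | complex | overlap $\gamma$ | $\tilde O(K^3/(\gamma\epsilon^2))$ |
| | Theorem 4.3 | complex | none | $\tilde O(K\sqrt N/\epsilon)$ |
| Eigenvalue of a given state | Low and Su | real | error $O(\sqrt\epsilon/K)$ | $O(K/\epsilon)$ |
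| | Theorem 5.1 | complex | error $O(1/(K\sqrt{\log K}))$ | $O(K\sqrt{\log K}/\epsilon)$ |

## 2 Related Work

The closest works are Zhang et al. (2025) and Lin and Shang (2025), which already apply divide and conquer to $\sigma_{\min}(z-A)$. Shao (2022) treats diagonalizable matrices with real spectra, and Alase and Karuvade (2024) use resolvents for eigenvalues on known curves. Zhang, Wu, and Yuan (2025) reach $1/\epsilon$ scaling when the input state involves few, separated eigenvalues. For complex spectra their cost is exponential in the number of those eigenvalues. Dalzell and Su (2026) implement oblique eigenprojections across a spectral gap.

Yang et al. (2026) show that deciding whether a point is close to the spectrum of a local operator is PSPACE-hard. General guarantees are therefore naturally stated through backward error or conditioning. The rate $\sqrt N/\epsilon$ is known for extremal eigenphases of unitaries (Mande and de Wolf 2023). Fitzsimmons et al. (2026) study Hurwitz stability testing under a margin promise and recover that rate for normal matrices.

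Three of our tools come from earlier work. Identity (1) below is the normalization of the regularized Brown measure (see Haagerup and Schultz 2007). Interleaving tests with amplification follows Høyer, Mosca, and de Wolf (2003), Aaronson and Ambainis (2005), and Ambainis (2012). Filtering an augmented matrix to solve a linear system follows Dalzell (2024).

## 3 Problem Setting and Preliminaries

### 3.1 Non-Normal Eigenvalue Problems

Let $A\in\mathbb C^{N\times N}$ satisfy $\|A\|\le1$, with eigenvalues $\lambda_1,\dots,\lambda_N$ counted with algebraic multiplicity. Write $M=M_z=z-A$. The *pseudospectrum*
$$\Lambda_\epsilon=\{z:\sigma_{\min}(M_z)\le\epsilon\}$$
consists of the eigenvalues of all $A+E$ with $\|E\|\le\epsilon$. Its points have *backward error* $\epsilon$. A point within $\epsilon$ of the spectrum has *forward error* $\epsilon$.

We let $K$ be any bound on $\|V\|\|V^{-1}\|$ for some diagonalization $A=VDV^{-1}$, and set $K=\infty$ if there is none. By the Bauer–Fike theorem, backward error $\epsilon$ implies forward error $K\epsilon$. Throughout, $\epsilon,\delta\in(0,1/2)$.

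### 3.2 Quantum Computation

**Oracles.** The input is a block encoding, that is, a unitary $U$ with $(\langle0|\otimes I)U(|0\rangle\otimes I)=A$. A query is a controlled call to $U$, its complex conjugate $\bar U$, or an inverse of either. If $U$ is a circuit of known gates and classical data oracles, conjugating each gate gives $\bar U$ at the same cost. This covers sparse matrices and sums of Pauli strings.

A matrix $X$ is stored as $|X\rangle\!\rangle=\sum_{ij}X_{ij}|i\rangle|j\rangle$, so that $(B\otimes C^{\top})|X\rangle\!\rangle=|BXC\rangle\!\rangle$.

**Lemma 3.1 (Singular value filters).** *Suppose a fixed constant multiple of $B$ is block-encoded. Let $b:\mathbb R\to[0,1]$ be even and let $s,\xi\in(0,1]$. A contraction within $\xi$ of $b(\sqrt{B^\dagger B})$ can be block-encoded with*

*(a) $O(s^{-1}\log(2/(s\xi)))$ calls, if $b$ is analytic and bounded by 2 on the strip $|\mathrm{Im}\,\sigma|\le s$;*

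*(b) $O(1/(s\xi))$ calls, if $b$ is $(1/s)$-Lipschitz.*

Indeed, Gilyén et al. (2019, Corollary 18 of the full version) implement any real even polynomial bounded by 1 on $[-1,1]$, with as many calls as its degree. The two degree bounds are the approximation theorems of Bernstein and Jackson.

**Lemma 3.2 (Amplitude amplification; Brassard et al. 2002).** *Suppose the output of a circuit has a marked component of norm $\sin\vartheta$. Then $k$ rounds of amplification use the circuit or its inverse $2k+1$ times and multiply that component by $\sin((2k+1)\vartheta)/\sin\vartheta$. If $\sin^2\vartheta\ge a$, a sequence of such trials with $O(a^{-1/2}\log(1/\delta))$ uses in total finds a marked outcome with probability at least $1-\delta$.*

## 4 Two-Sided Elimination Algorithm

For $r>0$, define
$$P_r(z)=r^2(M^\dagger M+r^2)^{-1},\qquad Q_r(z)=r^2(MM^\dagger+r^2)^{-1}.$$
These are soft projections onto the right and left singular vectors of $M$ with singular value at most about $r$. Q-TSE keeps the candidate $z$ with weight $\mathrm{tr}[P_rQ_r]/N$. Lemma A.1 shows that for every $A$ and every $r$,
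$$\int_{\mathbb C}\frac1N\,\mathrm{tr}[P_r(z)Q_r(z)]\,d^2z=\pi r^2.\tag{1}$$
Thus the total surviving weight always equals that of a single disc of radius $r$. In bandit terms, every matrix behaves like an instance of zooming dimension zero.

**Remark 4.1.** Eliminating by $\sigma_{\min}$ alone has no such property. Let $A$ be the cyclic shift with weights $1,\dots,1,s$, where $2^{1-N}\le s\ll1$. The formula $M^{-1}=(z^N-s)^{-1}\sum_{k=0}^{N-1}z^{N-1-k}A^k$ gives $s/4\le\sigma_{\min}(M)\le3s/2$ on the disc $|z|\le1/2$. This whole disc survives until scale $s$, although it contains no eigenvalue.

The algorithm holds all candidates in superposition. Each stage divides the scale by 3, which by (1) divides the surviving amplitude by about 3. One round of amplification nearly restores it. Let $r_m=3^{-m}$ and
$$b_1(\sigma)=\frac{r_1}{\sqrt{\sigma^2+r_1^2}},\qquad b_m(\sigma)=\frac13\sqrt{\frac{\sigma^2+r_{m-1}^2}{\sigma^2+r_m^2}}\quad(m\ge2).$$
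These functions take values in $[0,1]$, and $b_1\cdots b_m=r_m/\sqrt{\sigma^2+r_m^2}$.

> **Algorithm 1: Q-TSE**
>
> **Input:** number of stages $L$, sharpness $p$, and a fine grid $\mathcal G$ in the square $[-2,2]^2\subset\mathbb C$. Set $r=r_L$.
>
> **Initialization:** prepare $(N|\mathcal G|)^{-1/2}\sum_{z\in\mathcal G}|z\rangle|I\rangle\!\rangle$.
>
> 1. For stage $m=1,\dots,L$:
>    - *(Elimination.)* Using fresh ancillas, multiply the stored matrix by $b_m(\sqrt{MM^\dagger})$ on the left and by $b_m(\sqrt{M^\dagger M})$ on the right.
>    - *(Amplification.)* Apply one round of amplification to the entire circuit so far, marking the states whose filter ancillas are all zero.
> 2. *(Sharpening.)* Prepare a uniform superposition over $a\in\{1,\dots,p\}$. Multiply by $Q_r^{(p-a)/2}$ on the left and by $P_r^{(a-1)/2}$ on the right.
> 3. Measure. If all filter ancillas are zero, report success and output $z$.

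### 4.1 Query Analysis

Stage $m$ costs $\tilde O(3^m)$ queries and is executed $3^{L-m+1}$ times, so every scale contributes $\tilde O(1/r)$. The following theorem is proved in Appendix A.2.

**Theorem 4.2.** *For every $A$, repeating Q-TSE gives an algorithm with $\epsilon^{-1}\mathrm{polylog}(1/(\epsilon\delta))$ queries whose output $z$ has two properties.*

*(a) With probability at least $1-\delta$, $z\in\Lambda_\epsilon$.*

*(b) The output can be coupled with a uniformly random eigenvalue $\lambda$ and a random variable $Z$ so that*
$$\Pr(|z-Z|>\delta\epsilon)\le\delta,\qquad\mathbb E[Z\mid\lambda]=\lambda,\qquad\mathbb E|Z-\lambda|^2\le K^2\epsilon^2.$$

Part (b) is the non-normal counterpart of phase estimation on the maximally mixed state. Running the algorithm with $\epsilon/K$ gives forward error $\epsilon$ in $\tilde O(K/\epsilon)$ queries.

To find a particular eigenvalue, we must also show that the sampler does not overlook ill-conditioned ones. Appendix A.3 does this and proves the next theorem.

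**Theorem 4.3.** *Let $c:\mathbb C\to\mathbb R$ be a known 1-Lipschitz function, and let $c^*=\max_jc(\lambda_j)$. With $\tilde O(\sqrt N/\epsilon)$ queries and probability at least $1-\delta$, one can find $z\in\Lambda_\epsilon$ such that*

*(a) $c(z)\ge c^*-\epsilon$ if $c$ is convex, for every $A$;*

*(b) $c(z)\ge c^*-K\epsilon$ for every such $c$, if $A$ is diagonalizable.*

Apply (a) with accuracy $\epsilon/2$ to $c(z)=\mathrm{Re}\,z$ or $c(z)=|z|$, and add $\epsilon/2$ to the value found. The result lies between $c^*$ and $\max_{\Lambda_\epsilon}c$. By continuity, it is the exact spectral abscissa or radius of some $A+E$ with $\|E\|\le\epsilon$. Part (b) covers the eigenvalue nearest to a point or a line.

## 5 Resolvent Zooming Algorithm

Now suppose that we can prepare a state $\psi$ close to an eigenvector with eigenvalue $\lambda$. Like the Q-Zooming algorithm of Yi, Kang, and Li (2025), Q-RZ halves a confidence radius $R$ at each stage, at a cost proportional to $1/R$.

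It does not search the confidence disc cell by cell. It probes a random nearby point $z$ and reads $\lambda$ from a regularized version of $\psi^\dagger M^{-1}\psi\approx1/(z-\lambda)$. The randomness limits interference from the other eigenvalues, so no spectral gap is needed.

> **Algorithm 2: Q-RZ**
>
> **Input:** $\epsilon$, $\delta$, and $\theta=c_0/(K\sqrt{\log K})$.
>
> **Initialization:** centre $x=0$ and radius $R=1$.
>
> While $R>\epsilon$:
>
> 1. Set $t=\theta R$ and repeat the following $O(\log(2R/(\epsilon\delta)))$ times.
>    - Draw $z$ uniformly from the annulus $2R\le|z-x|\le3R$.
>    - Let $W=[\,R\psi,\,-M_z\,]:\mathbb C\oplus\mathbb C^N\to\mathbb C^N$ and $y=t^2(W^\dagger W+t^2)^{-1}(1,0)$.
>    - Estimate $a_0=\langle(1,0),y\rangle$ and $a_1=\langle(0,\psi),y\rangle$ to within $10^{-3}$. Record $z-R\hat a_0/\hat a_1$.
> 2. Let $x$ be the coordinatewise median of the records, projected onto the unit disc. Halve $R$.
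>
> **Output:** $x$.

### 5.1 Query Analysis

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$ be known, and suppose $\|\psi-v\|\le c_0/(K\sqrt{\log K})$ for a unit vector $v$ with $Av=\lambda v$. With probability at least $1-\delta$, Q-RZ returns $\lambda$ to within $\epsilon$. It makes*
$$O\!\left(\frac{K\sqrt{\log K}}{\epsilon}\log\frac1\delta\right)$$
*controlled calls to $U$, the preparation of $\psi$, and their inverses. It does not use $\bar U$.*

The required accuracy of $\psi$ does not depend on $\epsilon$. The proof is in Appendix B.

## 6 Lower Bounds

**Theorem 6.1.** *Let $K\ge2$, let $\epsilon\le1/(5K)$, and let $N$ be even. Consider algorithms with success probability $2/3$ on matrices of condition number at most $K$.*

*(a) Finding an eigenvalue with forward error $\epsilon$ takes $\Omega(K/\epsilon)$ queries. If $5\epsilon\le c_0/(K\sqrt{\log K})$, this holds even with the guiding state of Theorem 5.1.*

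*(b) Estimating the spectral radius or abscissa to within $\epsilon$ takes $\Omega(K\sqrt N/\epsilon)$ queries.*

Taking $K=2$ shows that the backward error rates $1/\epsilon$ and $\sqrt N/\epsilon$ are also optimal. The proof, in Appendix C, uses the hybrid method of Bennett et al. (1997).

## 7 Discussion

Up to logarithmic factors, each task in Table 1 costs $K$ times as much as its Hermitian counterpart. For sampling, the spectral radius and the spectral abscissa, non-normality costs only logarithmic factors when accuracy is measured by backward error.

**Comparison of Q-TSE and Q-RZ.** Q-TSE applies to every matrix, including defective ones, and needs no prior information. Q-RZ needs a good guiding state, but it reaches a chosen eigenvalue without the factor $\sqrt N$.

**Limitations.** Q-TSE uses $\bar U$, and we do not know whether its bounds hold with black-box access to $U$ and $U^\dagger$ alone. We also do not determine the optimal cost of extremal eigenvalues when the guiding state has intermediate overlap $N^{-1/2}\ll\gamma\ll1$. Earlier algorithms can be cheaper in that range.

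## Appendix A: Analysis of Q-TSE

### A.1 The Surviving Measure

Fix $r\in(0,1]$ and an integer $p\ge1$. Write $P=P_r(z)$ and $Q=Q_r(z)$, and let $\sigma_1,\dots,\sigma_N$ be the singular values of $M$. Define
$$\rho_{r,p}(z)=\frac1{\pi r^2N}\sum_{a=1}^p\mathrm{tr}[P^aQ^{p+1-a}],\qquad\varphi(s)=\int_s^\infty\frac{dt}{t(1+t)^p},\qquad w(z)=\sum_i\varphi(\sigma_i^2/r^2).$$
Both $\rho=\rho_{r,p}$ and $w$ are nonnegative. Let $\nu$ be the measure with density $\rho$.

**Lemma A.1.** *The measure $\nu$ is a probability measure. For every smooth compactly supported $h$,*
$$N\int h\,d\nu=\sum_jh(\lambda_j)+\frac1{4\pi}\int w\,\Delta h\,d^2z.\tag{2}$$
*If $p\ge2$, then (2) holds for every smooth $h$ with bounded second derivatives.*

*Proof.* Put $f(s)=r^2/(s+r^2)$ and $g(s)=\log s+\varphi(s/r^2)$. Then
$$g'(s)=\frac{1-f(s)^p}s=r^{-2}\sum_{a=1}^pf(s)^a,$$
so $g$ extends analytically to $(-r^2,\infty)$. Hence
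$$u(z)=\mathrm{tr}\,g(M^\dagger M)=\log|\det M|^2+w(z)$$
is smooth on $\mathbb C$.

The Wirtinger derivatives of $M^\dagger M$ are $\partial(M^\dagger M)=M^\dagger$ and $\bar\partial(M^\dagger M)=M$. Off the spectrum,
$$\partial u=\mathrm{tr}[g'(M^\dagger M)M^\dagger]=\mathrm{tr}[(I-P^p)M^{-1}].$$
We have $\bar\partial M^{-1}=0$, $\bar\partial P=-r^{-2}PMP$ and $MPM^{-1}=Q$. Therefore
$$\bar\partial\partial u=r^{-2}\sum_{a=1}^p\mathrm{tr}[P^aMP^{p+1-a}M^{-1}]=\pi N\rho.$$
By continuity, $\Delta u=4\pi N\rho$ everywhere. Subtracting the distributional identity $\Delta\log|\det M|^2=4\pi\sum_j\delta_{\lambda_j}$ gives (2).

The function $w$ is locally integrable. At infinity, $w=O(|z|^{-2p})$ and $\rho=O(|z|^{-2p-2})$. Let $\chi$ be a smooth radial nonincreasing cutoff equal to 1 on the unit disc. Apply (2) to $\chi(z/R)$ and let $R\to\infty$. The last term is $O(R^{-2p})$, so $\nu(\mathbb C)=1$. For the final claim, apply (2) to $h(z)\chi(z/R)$. Its Laplacian is bounded uniformly in $R$, so dominated convergence applies. ∎

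Identity (1) is the case $p=1$.

**Lemma A.2.** *We have $\nu(\mathbb C\setminus\Lambda_r)\le p2^{1-p}$.*

*Proof.* Outside $\Lambda_r$ we have $P,Q\preceq I/2$, so $P^a\preceq2^{1-a}P$ and likewise for $Q$. The trace of a product of two positive semidefinite matrices is monotone in each. Thus $\rho_{r,p}\le p2^{1-p}\rho_{r,1}$ outside $\Lambda_r$, and $\rho_{r,1}$ integrates to 1. ∎

If $A=VDV^{-1}$, then $z-D=V^{-1}MV$. So the ordered singular values satisfy $\sigma_i(z-D)\le K\sigma_i(M)$. Since $\varphi$ is decreasing,
$$w(z)\le\sum_j\varphi\!\left(\frac{|z-\lambda_j|^2}{K^2r^2}\right).\tag{3}$$

**Lemma A.3.** *Let $p\ge2$. A uniformly random eigenvalue $\lambda$ can be coupled with $Z\sim\nu$ so that $\mathbb E[Z\mid\lambda]=\lambda$ and $\mathbb E|Z-\lambda|^2\le K^2r^2/(p-1)$.*

*Proof.* A mollified Lipschitz convex function has bounded second derivatives and a nonnegative Laplacian. Hence (2) gives $\mathbb Eh(Z)\ge\mathbb Eh(\lambda)$ for Lipschitz convex $h$. Increasing limits extend this to all convex $h:\mathbb C\to\mathbb R$.

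Strassen's theorem (1965) states that two laws on $\mathbb R^2$ with finite means that are ordered in this way admit a coupling with $\mathbb E[Z\mid\lambda]=\lambda$. For this coupling, (2) with $h=|z|^2$ and (3) give
$$\mathbb E|Z-\lambda|^2=\mathbb E|Z|^2-\mathbb E|\lambda|^2=\frac1{\pi N}\int w\,d^2z\le K^2r^2\int_0^\infty\varphi(s)\,ds=\frac{K^2r^2}{p-1}.\qquad∎$$

### A.2 Analysis of Theorem 4.2

**Lemma A.4.** *Let $r=3^{-L}$ and $p2^{1-p}\le\zeta\le1/10$. Algorithm 1 can be implemented with $r^{-1}\mathrm{poly}(L,p,\log(1/\zeta))$ queries so that it succeeds with probability at least $1/(11p(L+1))$. Conditioned on success, its output can be coupled with $Z\sim\nu$ so that $\Pr(|z-Z|>\zeta r)\le9\zeta$.*

*Proof.* **Grid.** We have $\|\partial P\|=\|\bar\partial P\|\le r^{-2}\|MP\|\le1/(2r)$, and similarly for $Q$. So $P$ and $Q$ are $(1/r)$-Lipschitz in $z$, and $\rho_{r,p}$ is Lipschitz with constant $p(p+1)/(\pi r^3)$.

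Tile the square with cells of side $\ell\le\zeta r^3/(11p^2)$. Let $\mathcal G$ be their centres, so that $|\mathcal G|=16/\ell^2$. For all $r'\ge r$ and $p'\le p$,
$$\sum_{z\in\mathcal G}\Big|\ell^2\rho_{r',p'}(z)-\int_{\mathrm{cell}(z)}\rho_{r',p'}\Big|\le\zeta.\tag{4}$$

**Exact filters.** First ignore amplification. After stage $m$, the marked component is
$$\Phi_m=(N|\mathcal G|)^{-1/2}\sum_z|z\rangle\,|Q_{r_m}^{1/2}P_{r_m}^{1/2}\rangle\!\rangle.$$
By (1) and (4), $\|\Phi_m\|^2\le\pi r_m^2(1+\zeta)/16\le r_m^2/4$. After sharpening, the marked component is
$$\Phi_*=(pN|\mathcal G|)^{-1/2}\sum_{z,a}|z\rangle|a\rangle\,|Q^{(p+1-a)/2}P^{a/2}\rangle\!\rangle.$$
Its $z$-component has squared norm $\beta^2\ell^2\rho(z)$, where $\beta^2=\pi r^2/(16p)$.

**Approximate filters.** A linear combination of unitaries block-encodes $M_z/4$, controlled on $z$, with one query. Left multiplication uses Lemma 3.1 with $B=M^\dagger$. Right multiplication uses $B=\bar M$ on the second register, because $b(\sqrt{M^\dagger M})^\top=b(\sqrt{\bar M^\dagger\bar M})$.

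For complex $\sigma$, we have $\mathrm{Re}(\sigma^2+r^2)\ge r^2-(\mathrm{Im}\,\sigma)^2$. It follows that $b_m$ is analytic and bounded by 2 on $|\mathrm{Im}\,\sigma|\le r_m/2$. The same holds for $(r^2/(\sigma^2+r^2))^{k/2}$, with $0\le k\le p$, on $|\mathrm{Im}\,\sigma|\le r/(2\sqrt p)$.

Apply Lemma 3.1(a) with $\xi=\zeta\beta/(2(L+1))$. All filters are contractions, so the resulting vectors $\tilde\Phi_m$ and $\tilde\Phi_*$ are within $\zeta\beta$ of the exact ones. In particular, $\|\tilde\Phi_m\|\le r_m$.

**Amplification.** One round multiplies a marked component of norm $x$ by $3-4x^2$. By induction, the marked component after stage $m$ is $3^m\gamma_m\tilde\Phi_m$, where $\gamma_0=1$ and
$$\gamma_m=\gamma_{m-1}\left(1-\tfrac43x_m^2\right),\qquad x_m=3^{m-1}\gamma_{m-1}\|\tilde\Phi_m\|\le\gamma_{m-1}/3.$$
Since $(1-y)^{-2}\le1+3y$ for $0\le y\le4/27$, we obtain $\gamma_m^{-2}\le\gamma_{m-1}^{-2}+4/9$. Hence $\gamma_L^2\ge1/(L+1)$. The final marked component is $3^L\gamma_L\tilde\Phi_*$.

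**Output law.** Let $\beta^2Y(z)$ be the squared norm of the $z$-component of $\tilde\Phi_*$. By Cauchy–Schwarz,
$$\sum_z|Y(z)-\ell^2\rho(z)|\le\beta^{-2}\|\tilde\Phi_*-\Phi_*\|\,(\|\tilde\Phi_*\|+\|\Phi_*\|)\le3\zeta.$$
With (4), this gives $\sum_z|Y(z)-\nu(\mathrm{cell}(z))|\le4\zeta$. The square contains $\Lambda_r$, so Lemma A.2 gives $|\sum_zY(z)-1|\le5\zeta$. The success probability is therefore
$$9^L\gamma_L^2\beta^2\sum_zY(z)\ge\frac{\pi}{32p(L+1)}\ge\frac1{11p(L+1)}.$$
The normalized weights $Y/\sum Y$ are within $9\zeta$ of the cell masses in $\ell_1$. So there is a coupling in which $Z$ lies in the cell of $z$ except with probability $9\zeta$.

**Cost.** The query count through stage $m$ obeys
$$T_m\le3T_{m-1}+O\big(3^m\log(1/(r\xi))\big).$$
Thus $T_L=O(Lr^{-1}\log(1/(r\xi)))$. Sharpening runs one controlled pair of filters for each $a$, at total cost $O(p^{3/2}r^{-1}\log(p/(r\xi)))$. ∎

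*Proof of Theorem 4.2.* Take $L=\lceil\log_3(2/\epsilon)\rceil$, $\zeta=\delta/11$, and $p=O(\log(1/\delta))$ with $p2^{1-p}\le\zeta$. Run Algorithm 1 until it succeeds, stopping after $O(pL\log(1/\zeta))$ attempts. All attempts fail with probability at most $\zeta$.

By Lemmas A.2 and A.4, we have $Z\in\Lambda_r$ and $|z-Z|\le\zeta r$ except with total probability $11\zeta$. Since $\sigma_{\min}(M_z)$ is 1-Lipschitz and $r\le\epsilon/2$, this proves (a). Gluing this coupling to that of Lemma A.3 along $Z$ proves (b). ∎

### A.3 Analysis of Theorem 4.3

In this subsection, $q=\lceil\log_2(4N)\rceil$ and $p\ge(q+3)^2$. The first lemma needs no assumption on conditioning.

**Lemma A.5.** *If $H$ is a closed half-plane whose boundary contains an eigenvalue $\lambda$, then*
$$\nu(H)\ge m_0:=\frac1{4pN\log(3\sqrt p/r)}.$$

*Proof.* Take a singular value decomposition $M=\sum_i\sigma_iu_iv_i^\dagger$ and put $f_i=r^2/(\sigma_i^2+r^2)$. Then
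$$\mathrm{tr}[P^aQ^{p+1-a}]=\sum_{i,j}f_j^af_i^{p+1-a}|\langle u_i,v_j\rangle|^2.$$
Keeping the terms with $i=j$ and summing over $a$ gives
$$\pi r^2N\rho\ge p\sum_if_i^{p+1}|\langle u_i,v_i\rangle|^2.$$

Let $F=\sqrt{\mathrm{tr}\,P^p}$, a smooth positive function of $z$. We have $\partial(F^2)=-pr^{-2}\,\mathrm{tr}[P^{p+1}M^\dagger]$. Using $\sigma_i\sqrt{f_i}\le r$ and Cauchy–Schwarz,
$$|\partial(F^2)|\le\frac pr\sum_if_i^{p+1/2}|\langle u_i,v_i\rangle|\le\frac pr\,F\Big(\sum_if_i^{p+1}|\langle u_i,v_i\rangle|^2\Big)^{1/2}.$$
Since $|\nabla F|=|\partial(F^2)|/F$, it follows that
$$|\nabla F|^2\le\pi pN\rho.\tag{5}$$

At distance $r/\sqrt p$ from $\lambda$ we have $\sigma_{\min}\le r/\sqrt p$, so $F\ge(1+1/p)^{-p/2}>0.6$. At distance 3 we have $\sigma_{\min}\ge1$, so $F\le\sqrt{N2^{-p}}\le0.1$. Along every ray from $\lambda$, Cauchy–Schwarz now gives
$$\frac14\le\Big(\int_{r/\sqrt p}^3|\nabla F|\,dt\Big)^2\le\log(3\sqrt p/r)\int_{r/\sqrt p}^3|\nabla F|^2\,t\,dt.$$
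The rays in $H$ span an angle $\pi$. Integrating over them and applying (5) proves the claim. ∎

**Lemma A.6.** *If $A$ is diagonalizable, then $\nu(\{z:|z-\lambda|\le Kr\})\ge1/(4N)\ge m_0$ for every eigenvalue $\lambda$.*

*Proof.* Put $b=Kr$ and $h(z)=(1+|z-\lambda|^2/b^2)^{-q}$. In the variable $x=|z-\lambda|^2/b^2$,
$$\Delta h=4b^{-2}(xh''+h')\ge-4qb^{-2}h.$$
The inequality $1+|a|^2\le(1+|a+y|^2)(1+|y|)^2$ gives $h(\lambda_j+by)\le h(\lambda_j)(1+|y|)^{2q}$. Therefore (2) and (3) imply
$$N\int h\,d\nu\ge\sum_jh(\lambda_j)\Big(1-q\int_0^\infty\varphi(s)(1+\sqrt s)^{2q}\,ds\Big).$$

By Fubini's theorem, the last integral is at most $\int_0^\infty(1+t)^{-p}(1+\sqrt t)^{2q}\,dt$. Moreover,
$$(1+\sqrt t)^2\le(1+1/q)(1+qt)\le(1+1/q)(1+t)^q.$$
So the integral is at most $e/(p-q^2-1)\le1/(2q)$. As $h(\lambda)=1$, we obtain $\int h\,d\nu\ge1/(2N)$. Finally, $h\le1$ inside the disc and $h\le2^{-q}\le1/(4N)$ outside it. ∎

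*Proof of Theorem 4.3.* Take $L=\lceil\log_3(2/\epsilon)\rceil$, $p=\lceil C\log^2(N/(\epsilon\delta))\rceil$ and $\zeta=2^{-p/2}$. For a large absolute constant $C$, the preceding lemmas apply and $9\zeta\le m_0/2$.

Let $\lambda$ attain $c^*$. In case (a), a subgradient at $\lambda$ shows that $\{c\ge c^*\}$ contains a closed half-plane with $\lambda$ on its boundary, and we set $t^*=c^*-\epsilon/4$. In case (b), we set $t^*=c^*-Kr-\epsilon/4$.

Let $E_t$ be the event that Algorithm 1 succeeds with $c(z)\ge t$. By Lemmas A.4–A.6, every $t\le t^*$ satisfies
$$\Pr(E_t)\ge\frac{m_0}{22p(L+1)}=\tilde\Omega(1/N).$$

We test a threshold $t$ by searching for an outcome in $E_t$ with Lemma 3.2. First test $t=c(0)-3$. Then bisect $[c(0)-3,\,c(0)+3]$ down to length $\epsilon/4$, raising the lower end when an outcome is found and lowering the upper end otherwise. Return the best point found.

A total of $n=\sqrt N\,\mathrm{poly}(p)$ uses of the circuit ensures that, with probability at least $1-\delta/2$, every test with $t\le t^*$ finds an outcome. The upper end then stays at least $t^*$. Hence the returned point has $c(z)\ge t^*-\epsilon/4$, which gives both stated inequalities.

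It remains to check that $z\in\Lambda_\epsilon$. One run succeeds with a point outside $\Lambda_\epsilon$ with probability at most $10\zeta$. A trial with $k$ rounds multiplies this probability by at most $(2k+1)^2$. So the chance of ever finding such a point is at most $10\zeta n^2$, which is at most $\delta/2$ for large $C$. Each use of the circuit costs $\epsilon^{-1}\mathrm{poly}(p)$ queries. ∎

## Appendix B: Analysis of Q-RZ

Fix a stage with $|x-\lambda|\le R$, and let $z$ be uniform on the annulus. Then $R\le|z-\lambda|\le4R$. Put $S=MM^\dagger+t^2$.

**Lemma B.1.** *For every fixed vector $y$, both $\mathbb E[y^\dagger S^{-1}y]$ and $\mathbb E[y^\dagger(M^\dagger M+t^2)^{-1}y]$ are at most*
$$\frac{K^2\|y\|^2}{5R^2}\log(1+5/\theta^2).$$

*Proof.* We have $V^{-1}(V^{-1})^\dagger\succeq\|V\|^{-2}I$ and $I\succeq\|V\|^{-2}VV^\dagger$. Hence $S\succeq\|V\|^{-2}V(|z-D|^2+t^2)V^\dagger$, and inverting gives
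$$y^\dagger S^{-1}y\le\|V\|^2\sum_j\frac{|(V^{-1}y)_j|^2}{|z-\lambda_j|^2+t^2}.$$
The annulus has area $5\pi R^2$. Among sets of this area, the disc centred at $\lambda_j$ maximizes the integral of $(|z-\lambda_j|^2+t^2)^{-1}$, with value $\pi\log(1+5R^2/t^2)$. This proves the first bound. The same argument for $A^\dagger$ proves the second. ∎

*Proof of Theorem 5.1.* Put $\eta=10^{-3}$ and $d=\psi-v$, so that $\|d\|\le\theta$. By Lemma B.1, both $v^\dagger P_tv$ and $R^2d^\dagger S^{-1}d$ have expectation at most $K^2\theta^2\log(1+5/\theta^2)/5$. This tends to zero with $c_0$, uniformly in $K\ge2$. By Markov's inequality, we can fix $c_0$ so that $\theta\le\eta$ and, with probability at least $0.9$, both quantities are at most $\eta^2$. Assume this clean event.

The vector $y$ of Algorithm 2 equals $(1,0)-W^\dagger(WW^\dagger+t^2)^{-1}R\psi$, and $WW^\dagger+t^2=S+R^2\psi\psi^\dagger$. The Sherman–Morrison formula gives
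$$y=\frac{(1,\;RM^\dagger S^{-1}\psi)}{1+R^2\psi^\dagger S^{-1}\psi}.$$
Let $\omega=R/(z-\lambda)$, so that $1/4\le|\omega|\le1$ and $Rv=\omega Mv$. From $M^\dagger S^{-1}M=I-P_t$ we get
$$RM^\dagger S^{-1}v=\omega(I-P_t)v,\qquad R\|S^{-1/2}v\|\le1.$$
On the clean event, $\|P_tv\|\le\eta$ and $R\|M^\dagger S^{-1}d\|\le R\|S^{-1/2}d\|\le\eta$. Therefore
$$a_0\ge\frac1{1+(1+\eta)^2}>0.49,\qquad\Big|\frac{a_1}{a_0}-\omega\Big|\le2\eta+|\psi^\dagger v-1|\le3\eta.$$

Since $|z|\le4$, the matrix $W/6$, padded with zeros, can be block-encoded with one call to each oracle. By Lemma 3.1(b) and a constant number of Hadamard tests, $O(1/t)$ calls estimate $a_0$ and $a_1$ to within $\eta$ with probability at least $0.9$. In that case $|\hat a_1/\hat a_0-\omega|\le8\eta$. Since $\lambda=z-R/\omega$, the record differs from $\lambda$ by at most
$$\frac{8\eta R}{\frac14\left(\frac14-8\eta\right)}<\frac R4.$$

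Each record is thus within $R/4$ of $\lambda$ with probability at least $0.8$. By Hoeffding's inequality, the median is within $\sqrt2R/4<R/2$ of $\lambda$ except with probability $\delta\epsilon/(2R)$. Projection onto the unit disc does not increase this distance.

Over the dyadic radii $R>\epsilon$, the failure probabilities sum to at most $\delta$. The total cost is
$$\sum_RO\Big(\frac1{\theta R}\log\frac{2R}{\epsilon\delta}\Big)=O\Big(\frac{\log(1/\delta)}{\theta\epsilon}\Big).\qquad∎$$

## Appendix C: Analysis of the Lower Bounds

*Proof of Theorem 6.1.* For $s\in(0,1]$, let
$$B_s=\frac12\begin{pmatrix}0&1\\s^2&0\end{pmatrix},\qquad U_s=\begin{pmatrix}B_s&\sqrt{I-B_sB_s^\dagger}\\\sqrt{I-B_s^\dagger B_s}&-B_s^\dagger\end{pmatrix}.$$
The matrix $B_s$ has eigenvalues $\pm s/2$ and eigenvectors $(1,\pm s)$, which form a basis of condition number $1/s$. The block encoding $U_s$ is real, so conjugate queries add nothing. Its square-root blocks are diagonal, and comparing entries gives $\|U_s-U_{s'}\|\le|s^2-s'^2|$.

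Take $s=1/K$ and $s'=s+5\epsilon\le2/K$. Then $\|U_s-U_{s'}\|\le15\epsilon/K$, while the two spectra are at distance $5\epsilon/2$.

(a) A correct algorithm distinguishes $N/2$ diagonal copies of $B_s$ from $N/2$ copies of $B_{s'}$. After $T$ queries, its two states differ by at most $15T\epsilon/K$. Hence $T=\Omega(K/\epsilon)$. The normalized vectors $(1,s)$ and $(1,s')$ differ by at most $5\epsilon$. Under the additional assumption, one guiding state is therefore valid for both inputs.

(b) Compare $N/2$ copies of $B_s$ with the input whose $j$-th copy is replaced by $B_{s'}$. Both the radius and the abscissa increase by $5\epsilon/2$. Let $\phi_k$ be the state before query $k$ on the first input, and let $\Pi_j$ project onto block $j$. The final states differ by at most $(15\epsilon/K)\sum_k\|\Pi_j\phi_k\|$. By Cauchy–Schwarz, the average of this quantity over $j$ is at most $15T\epsilon/(K\sqrt{N/2})$. The difference must be $\Omega(1)$ for every $j$, so $T=\Omega(K\sqrt N/\epsilon)$. ∎
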